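\documentclass[runningheads,a4paper]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{lmodern}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sk}{\operatorname{Sk}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\CDP}{\mbox{\upshape\sffamily CDP}}
\newcommand{\key}{\mathsf{k}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Eval}{\mathsf{Eval}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ntn}{Notation}
\newtheorem{Ctn}{Construction}

\title{Computational Differential Privacy\\ with Messages of Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CDP with Messages of Optimal Length}
\institute{}

\allowdisplaybreaks

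\begin{document}

\maketitle
\pagestyle{plain}

\begin{abstract}
\noindent An untrusted aggregator wants to learn, in every time-step, the sum of $n$ users' values from $\{0,\ldots,S\}$. It may collude with all but a $\gamma$-fraction of the users. Valovich and Ald\`a showed that a key-homomorphic weak pseudo-random function gives computational $(\epsilon,\delta)$-differential privacy for this task, with one message per user and error $O((S/\epsilon)\log(1/\delta))$. Later work improved the error and the assumption, but the underlying aggregation schemes need about $\log n$ bits per message.

We determine the optimal message length up to an additive constant. For constant $\gamma$, any one-way function gives pure computational differential privacy and error $O(S/\epsilon)$ with one message of $\log(S/\epsilon)+\log\log n+O(1)$ bits. A variant with $\delta=e^{-\Omega(\sqrt n)}$ sends $\log(S/\epsilon)+O(1)$ bits in expectation. The keys can be reused for any polynomial number of time-steps. For constant $\gamma<1$ and $S/\epsilon\le n^{1/4}$, we prove that both lengths are necessary, whatever the setup and the hardness assumption. Under the Learning with Errors assumption, $2\log(1/\gamma)+O(1)$ further bits make the error independent of $\gamma$ and arbitrarily close to that of a trusted curator running the Laplace mechanism. Our main tool is an inequality for Skellam noise placed on the edges of a complete graph.
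\end{abstract}

\section{Introduction}

A trusted curator can publish the sum of $n$ values from $\{0,\ldots,S\}$ under $\epsilon$-differential privacy with root mean squared error $\sqrt2\,S/\epsilon$ \cite{DMNS}. For $\epsilon\le1$ this order is optimal. If every user must instead randomise her value independently, the error grows by a factor of order $\sqrt n$ \cite{BNO,CSS}. Private Stream Aggregation (PSA), due to Shi et al.\ \cite{Shi}, closes this gap against efficient adversaries. Keys are distributed once. Afterwards, each user sends one ciphertext per time-step, and the aggregator learns the sum of the plaintexts and nothing more. This property is called \emph{aggregator obliviousness}. It allows each user to contribute only a small share of the curator's noise.

Obliviousness has a price in communication. A user who holds one bit must send about $\log n$ bits in every time-step (see Lemma \ref{oblivious}). Differential privacy is a weaker requirement than obliviousness, and in this work we ask how many bits it needs.\par\smallskip

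\noindent\textbf{Related Work.} The main theorem of Valovich and Ald\`a \cite[Theorem 1]{VA} assumes a key-homomorphic weak pseudo-random function (PRF) and a homomorphic encoding of the possible sums. It gives a one-message mechanism with computational $(\epsilon,\delta)$-differential privacy and error $O((S/\epsilon)\log(1/\delta))$, where the fraction $\gamma$ of uncompromised users is constant. Their lattice-based instantiation introduces the Skellam mechanism, whose analysis was sharpened in \cite{AKL}. Further PSA schemes appear in \cite{BGZ,EK}.

Known techniques improve this theorem in three respects. Uniform masks derived from pairwise keys give PSA from any PRF \cite{AC,WMSA}. Moreover, geometric noise splits into independent P\'olya shares \cite{GX,BBGN} (see \cite{HM} for large $\epsilon$). Together, these give pure computational privacy with error $\sqrt{2/\gamma}\,S/\epsilon$ from one-way functions. We take this combination as the state of the art. Its messages have at least $\log(nS)$ bits. Chen et al.\ \cite{COCB} show that such a cost is inherent in information-theoretic secure aggregation: each message has at least the entropy of the sum.

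The constructions closest to ours replace uniform masks by small ones. Sabater et al.\ \cite{SBR} let each pair of users share a Gaussian term that cancels in the sum, and let each user add a small independent Gaussian term. We adopt this architecture. Vithana et al.\ \cite{VCCJ} optimise such correlated Gaussian noise under collusion and dropouts, and Pathegama et al.\ \cite{PACZ} show that correlated additive noise can approach the central error under pure privacy. The Gaussian protocols give approximate privacy and have real-valued messages. Rounding these independently to a grid of width $w$ adds an error of order $w\sqrt n$, so a direct discretisation again costs $\Omega(\log n)$ bits.\par\smallskip

\noindent\textbf{Contributions.} First, we reduce the dependence of the message length on $n$ from $\log n$ to $\log\log n$. We keep pure computational privacy, assume only one-way functions, and match the error $\sqrt{2/\gamma}\,S/\epsilon$ up to a factor $1+\xi$ for any constant $\xi>0$. With $\delta=e^{-\Omega(\sqrt n)}$, the expected length does not grow with $n$ at all.

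Our masks are integers, and for large $n$ almost all of them are zero. The Gaussian analysis hides a change of one value by spreading it in small fractions over all pairs, which cannot be done with integers. We show instead that Skellam masks on a complete graph form a mixture of product weights. This bounds the second differences of the logarithm of their probability mass function from below. After reduction modulo a small number, periodicity turns that bound into a bound on likelihood ratios that holds at \emph{every} point.

Second, we prove matching lower bounds for the worst-case and the expected length. They hold for every one-message scheme, including schemes with a trusted setup and a non-linear decoder.

Third, we remove the factor $1/\sqrt\gamma$ from the error under the Learning with Errors (LWE) assumption, using the function secret sharing of Dodis et al.\ \cite{DHRW}. Generating the noise inside a secure computation is a known way to remove this factor \cite{DKMMN}. Our contribution here is that, for constant $\gamma$, it costs only a constant number of bits and no further message.

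For a counting query with constant $\epsilon$, $\gamma$ and $\xi$, the results compare as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l|l}
 & Assumption & $\delta$ & Error & Bits\\\hline
\cite{VA} & key-hom.\ weak PRF & $>0$ & $O(\log(1/\delta)/\epsilon)$ & $\ge\log n$\\
\cite{AC,WMSA} with \cite{GX,BBGN} & one-way function & $0$ & $\sqrt{2/\gamma}/\epsilon$ & $\ge\log n$\\
Theorem \ref{main}(i) & one-way function & $0$ & $(1+\xi)\sqrt{2/\gamma}/\epsilon$ & $\log\log n+O(1)$\\
Theorem \ref{main}(ii) & one-way function & $e^{-\Omega(\sqrt n)}$ & $(1+\xi)\sqrt{2/\gamma}/\epsilon$ & $O(1)$ expected\\
Theorem \ref{main}(iii) & LWE & $0$ & $(1+\xi)\sqrt2/\epsilon$ & $\log\log n+O(1)$
\end{tabular}
\end{center}
As in other schemes with masks on all pairs, each user stores $n$ PRF keys and evaluates all of them in every time-step. A key-homomorphic scheme needs only one key per user, and we do not match it in this respect.\par\smallskip

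\noindent\textbf{Other Related Work.} With a trusted shuffler, cancelling noise messages give nearly central accuracy with $1+o(1)$ short messages per user in expectation \cite{GKMPS}. Our model has no such party, and the aggregator knows the sender of each message. Short messages are also easy to obtain if a dealer gives the aggregator a noisy sum of the users' noise terms for each time-step. The setup then grows with the length of the time-series, whereas ours does not.

\section{Preliminaries}

\begin{Ntn}
We write $[n]=\{1,\ldots,n\}$, $\log=\log_2$ and $\|X\|_q=(\E|X|^q)^{1/q}$. The $i$th unit vector is $e_i$. For $v\in\Z$ or $v\in\Z_M$, we denote by $[v]_M$ its representative modulo $M$ in $(-M/2,M/2]$.
\end{Ntn}

\begin{Ntn}
The security parameter is $\kappa$, and $\mathsf{neg}(\kappa)$ denotes a negligible function. Adversaries are non-uniform and run in polynomial time, also in our hardness assumptions. Bounds on errors and lengths are asserted for all sufficiently large $\kappa$.
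\end{Ntn}

\subsection{Problem statement}

There are $n\ge8$ users. In time-step $t=1,2,\ldots$, user $i$ holds $x_i\in\mathcal D=\{0,\ldots,S\}$ and sends one message to the aggregator, who estimates $\sum_i x_i$. The sensitivity of this query is $S\ge1$. After the setup, the users receive no messages. At least $\gamma n$ users are uncompromised, where $\gamma\in[1/n,1]$ is public. The others follow the protocol but give their keys to the aggregator. As in \cite{VA}, this coalition is fixed before the first time-step. Throughout, $0<\epsilon\le1$ and
\[h=\lceil\gamma n\rceil,\qquad \ell=S/\epsilon,\]
and we assume that $n$ and $\ell$ are at most polynomial in $\kappa$ (see Remark \ref{range}).

\subsection{Definitions}

\subsubsection{Schemes and privacy.}

\begin{Def}[One-message scheme]
A one-message scheme consists of three probabilistic polynomial-time algorithms. $\Setup(1^\kappa)$ outputs the aggregator's key $\key_0$, which includes the public parameters, and user keys $\key_1,\ldots,\key_n$. For $t\in[2^\kappa]$, user $i$ sends the bit string $c_i=\Enc(\key_i,t,x_i)$. The estimate is $\Dec(\key_0,t,c_1,\ldots,c_n)$. The scheme has \emph{error} at most $\sigma$ if for all $t$ and all $x\in\mathcal D^n$,
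\[\Big\|\Dec(\key_0,t,c_1,\ldots,c_n)-\sum_i x_i\Big\|_2\le\sigma,\]
where the expectation is over the coins of all three algorithms.
\end{Def}

By Markov's inequality, error $\sigma$ implies $(\sigma/\sqrt\beta,\beta)$-accuracy in the sense of \cite{VA}. We apply computational differential privacy \cite{MPRV} to the entire view of the coalition.

\begin{Def}[Computational differential privacy]\label{cdpdef}
Consider the following game for a bit $b$. The adversary receives $\key_0$, chooses $U\subseteq[n]$ with $|U|\ge h$, and receives $(\key_i)_{i\notin U}$. For $t=1,2,\ldots$, it adaptively submits values $(x_i)_{i\in U}$ and receives the messages of the users in $U$. In one time-step of its choice, it submits two tuples $x^{(0)},x^{(1)}$ that differ in at most one entry, and $x^{(b)}$ is used. Let $p_b$ be the probability that it finally outputs $1$. The scheme preserves $(\epsilon,\delta)$-\CDP\ if every adversary satisfies
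\[p_0\le e^\epsilon p_1+\delta+\mathsf{neg}(\kappa).\]
\end{Def}

\subsubsection{Distributions.}

The symmetric Skellam distribution $\Sk(\mu)$ is the law of the difference of two independent Poisson variables of mean $\mu/2$. It has variance $\mu$ and moment generating function $s\mapsto\exp(\mu(\cosh s-1))$. Its mass at $k\in\Z$ is $e^{-\mu}I_k(\mu)$, where
\begin{equation}\label{besseldef}
I_k(r)=\sum_{\alpha,\alpha'\ge0,\ \alpha-\alpha'=k}\frac{(r/2)^{\alpha+\alpha'}}{\alpha!\,\alpha'!}
\end{equation}
is the modified Bessel function of the first kind.

For $\nu,a>0$ and $p=e^{-a}$, the P\'olya distribution $\Pol(\nu,a)$ has mass
\[(1-p)^\nu p^k\,\frac{\nu(\nu+1)\cdots(\nu+k-1)}{k!}\]
at $k\ge0$. Its moment generating function is $s\mapsto((1-p)/(1-pe^s))^\nu$ for $s<a$, so the parameters $\nu$ add under convolution. Its variance is $\nu/(4\sinh^2(a/2))\le\nu/a^2$, and $\Pol(1,a)$ is geometric. The two-sided geometric distribution with parameter $a$ has mass proportional to $e^{-a|k|}$ at $k\in\Z$ and variance at most $2/a^2$.

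We use these distributions only with $\mu$ and $1/a$ at most polynomial in $\kappa$. Inverse transform sampling then produces them within statistical distance $2^{-\kappa}$ in polynomial time.

\subsubsection{Cryptographic tools.}

One-way functions give a PRF $\mathsf F$ with domain $[2^\kappa]$ and any polynomial output length \cite{HILL,GGM}. For Theorem \ref{main}(iii) only, we also need function secret sharing, a notion introduced in \cite{BGI}.

\begin{Lem}[Function secret sharing \cite{DHRW}]\label{fss}
Assume that LWE with sub-exponential modulus-to-noise ratio is hard. Then there is an efficient algorithm that, given $1^\kappa$, $1^n$ and a Boolean circuit $g$, outputs shares $g_1,\ldots,g_n$, and an efficient deterministic algorithm $\Eval$, with the following properties.
\begin{enumerate}
\item For every input $t$, the strings $\Eval(g_i,t)$ have the length of $g(t)$, and their bitwise XOR equals $g(t)$ except with negligible probability.
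\item For two circuits with the same size, input length and output length, any $n-1$ shares of one are computationally indistinguishable from the corresponding shares of the other.
\end{enumerate}
\end{Lem}

\section{Main Result}

\begin{Thm}[Short messages suffice]\label{main}
Fix $\xi\in(0,1]$ and assume that one-way functions exist.
\begin{enumerate}
\item[(i)] There is a one-message scheme that preserves $(\epsilon,0)$-\CDP, has error at most $(1+\xi)\sqrt{2/\gamma}\cdot S/\epsilon$, and sends messages of at most
\[\log(S/\epsilon)+\log\log n+\log(1/\gamma)+O(1)\]
bits.
\item[(ii)] For constant $\gamma$, there is a one-message scheme with the same error that preserves $(\epsilon,\delta)$-\CDP\ for $\delta=e^{-\gamma\sqrt n/8}\ln n$. Each message has $\log(S/\epsilon)+O(1)$ bits in expectation and $\log(S/\epsilon)+O(\log\log n)$ bits in the worst case.
\item[(iii)] Under the assumption of Lemma \ref{fss}, the error in (i) and (ii) can be reduced to $(1+\xi)\sqrt2\cdot S/\epsilon$ with $2\log(1/\gamma)+O(1)$ further bits per message.
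\end{enumerate}
The implied constants depend only on $\xi$, and in (ii) also on $\gamma$.
\end{Thm}

If $n\ge\log^3\kappa$, then $\delta$ in (ii) is negligible, so that scheme also preserves $(\epsilon,0)$-\CDP. The setup in (i) and (ii) consists of independent pairwise keys and needs no dealer. The setup in (iii) is run once, by a dealer or by a multi-party protocol.

\begin{Thm}[The lengths are optimal]\label{optimal}
Fix $\gamma<1$ and $C>0$. Let $S/\epsilon\le n^{1/4}$ and $\delta\le n^{-1/2}$. In every one-message scheme with $(\epsilon,\delta)$-\CDP\ and error at most $CS/\epsilon$, the worst-case message length is at least
\[\log(S/\epsilon)+\log\log n-O(1).\]
Moreover, for some user and some value, the expected message length is at least $\log(S/\epsilon)-O(1)$.
\end{Thm}

\begin{Rem}\label{range}
A weak PRF with a super-polynomial domain and a non-trivial range yields a one-way function, so the hypothesis of \cite[Theorem 1]{VA} implies that of (i) and (ii). Other data intervals reduce to $\{0,\ldots,S\}$ by translation, and a constant $\epsilon>1$ can be replaced by $1$. If $S$ exceeds $S'=\lceil\sqrt n/\xi\rceil$, the users can first round $x_iS'/S$ to an integer, independently and without bias, and run the scheme with range $S'$. This preserves privacy and adds at most $\sqrt n\,S/(2S')\le\xi S/2$ to the error. Thus exponentially large $S$ is covered as well.
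\end{Rem}

Section \ref{cdpsec} describes the scheme and reduces its privacy to a property of the masks, which we call flatness. Section \ref{skellamsec} constructs flat masks and proves Theorem \ref{main}. Section \ref{lowersec} proves Theorem \ref{optimal}.

\section{From Flat Masks to \CDP}\label{cdpsec}

\subsection{From a PRF to a one-message scheme}

\begin{Ctn}[Basic scheme]\label{basic}
The parameters are a modulus $M$, a symmetric distribution $\chi$ on $\Z$, and $a>0$.
\begin{description}
\item[Setup.] Choose independent PRF keys $\key_{ij}=\key_{ji}$ for $1\le i\le j\le n$. User $i$ receives $(\key_{ij})_{j\in[n]}$. The aggregator receives only the parameters.
\item[Encoding.] In time-step $t$, users $i<j$ both sample $Z_{ij}\leftarrow\chi$ with coins $\mathsf F_{\key_{ij}}(t)$ and set $Z_{ji}=-Z_{ij}$. User $i$ also samples independent $A_i,B_i\leftarrow\Pol(1/h,a)$ with coins $\mathsf F_{\key_{ii}}(t)$. She computes
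\[Y_i=\sum_{j\ne i}Z_{ij},\qquad \zeta_i=A_i-B_i,\qquad v_i=x_i+Y_i+\zeta_i,\]
and sends a binary encoding of $c_i=v_i\bmod M$.
\item[Decoding.] Output the integer $\sum_i[c_i]_M$.
\end{description}
\end{Ctn}

The aggregator lifts each message to $\Z$ \emph{before} adding. Hence $M$ only has to accommodate a single $v_i$, and may be much smaller than the sum. The next construction is used for Theorem \ref{main}(iii). It lets the aggregator exchange $\sum_i\zeta_i$ for smaller noise that no user knows.

\begin{Ctn}[Corrected scheme]\label{corrected}
The additional parameters are $a',\omega>0$ and a positive integer $\Lambda$. Extend the setup of Construction \ref{basic} by a PRF key $\key_*$ that is given to nobody. Let $g$ be the following circuit, with $\key_*$ and all $\key_{ii}$ built in. On input $t$, it samples a two-sided geometric variable $\eta$ with parameter $a'$, using coins $\mathsf F_{\key_*}(t)$. It recomputes all $\zeta_i$ and outputs, in $\lceil\log(2\Lambda+1)\rceil$ bits, an integer in $[-\Lambda,\Lambda]$ nearest to
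\[\frac1\omega\Big(\eta-\sum_i\zeta_i\Big).\]
User $i$ receives the share $g_i$ from Lemma \ref{fss} and appends $\Eval(g_i,t)$ to her message. The aggregator recovers $g(t)$ and outputs $\sum_i[c_i]_M+\omega g(t)$.
\end{Ctn}

\subsection{From flatness to \CDP}

The coalition knows every mask that involves one of its members. What matters is the distribution of the remaining masks.

\begin{Def}[Flat masks]\label{flatdef}
Let $H$ be a set of $h$ users. A function $F:\Z_M^H\to[0,\infty)$ is \emph{$\rho$-flat} if
\[F(y+e_i-e_j)\ge e^{-\rho}F(y)\qquad\text{for all } y\in\Z_M^H\text{ and } i,j\in H.\]
Draw independent $Z_{ij}=-Z_{ji}\leftarrow\chi$ for the pairs $i<j$ in $H$, and define $Y^H\in\Z^H$ by $Y^H_i=\sum_{j\in H\setminus\{i\}}Z_{ij}$. The pair $(\chi,M)$ is \emph{$(\rho,\delta)$-flat} if the mass function of $Y^H\bmod M$ is pointwise at least some $\rho$-flat function of total mass at least $1-\delta$.
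\end{Def}

Flatness allows us to move one unit between two users. The P\'olya noise allows us to create or remove one unit at a random user. The following lemma combines the two operations. We write $|A|=\sum_{i\in H}A_i$ for a vector $A$ with non-negative entries.

\begin{Lem}[Shifting one coordinate]\label{shift}
Let $F$ be $\rho$-flat and let $Q$ be the mass function of $\Pol(1/h,a)^H$. For $y\in\Z_M^H$ and $z\in\Z$ put
\[W(y,z)=\sum_{|A|-|B|=z}Q(A)\,Q(B)\,F(y-A+B).\]
Then, for every $i\in H$, both $W(y+e_i,z+1)$ and $W(y-e_i,z-1)$ are at least $e^{-a-\rho}W(y,z)$.
\end{Lem}
\begin{proof}
Let $\pi_j(A)=(A_j+1/h)/(|A|+1)$ be the transition probabilities of P\'olya's urn. They satisfy $\sum_{j\in H}\pi_j(A)=1$. From $Q(A+e_j)/Q(A)=e^{-a}(A_j+1/h)/(A_j+1)$ we get
\[e^{-a}Q(A)\,\pi_j(A)=Q(A+e_j)\,\frac{A_j+1}{|A|+1}.\]
Summing over all $(A,j)$ with $A+e_j=A'$ gives $Q(A')$ if $A'\neq0$, and $0$ if $A'=0$. Therefore
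\begin{align*}
W(y+e_i,z+1)&\ge e^{-a}\sum_{|A|-|B|=z}Q(A)Q(B)\sum_{j\in H}\pi_j(A)\,F(y-A+B+e_i-e_j)\\
&\ge e^{-a-\rho}\,W(y,z).
\end{align*}
For the second claim, apply the same identity to $B$. The argument of $F$ is then shifted by $e_j-e_i$.
\hfill$\qed$\end{proof}

\begin{Thm}[Flat masks give \CDP]\label{cdpthm}
Let $(\chi,M)$ be $(\rho,\delta)$-flat, and suppose that all noise is sampled efficiently with negligible statistical error. Then Construction \ref{basic} preserves $(S(a+\rho),\delta)$-\CDP. Under the assumption of Lemma \ref{fss}, Construction \ref{corrected} preserves $(S(a+\rho+a'),\delta)$-\CDP.
\end{Thm}
\begin{proof}
We first pass to an ideal game, by steps that change $p_0$ and $p_1$ negligibly. The set $U$ is independent of the keys, since $\key_0$ contains only fixed parameters.

For Construction \ref{corrected}, fix $i^*\in U$ and replace each $\Eval(g_{i^*},t)$ by
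\[g(t)\oplus\bigoplus_{j\ne i^*}\Eval(g_j,t).\]
Only polynomially many time-steps occur, so the first property in Lemma \ref{fss} justifies this step. Now $g_{i^*}$ is unused. By the second property, we may replace the other shares by shares of the circuit in which all built-in keys are zero.

In both constructions, the keys $\key_{ij}$ with $i,j\in U$, and $\key_*$ if present, are now used only to evaluate the PRF. We replace these evaluations by uniform strings, and then the approximate samplers by exact ones.

In the resulting game, the hidden noise is independent across time-steps. The view before the challenge does not depend on $b$. The view after it can be generated from the earlier view with fresh randomness. It therefore suffices to fix the past and consider the challenge step.

Let $i$ be the entry in which the two tuples differ, and choose $H\subseteq U$ with $i\in H$ and $|H|=h$. Condition on all $Z_{jk}$ with $\{j,k\}\not\subseteq H$ and all $\zeta_j$ with $j\notin H$. This fixes $c_j$ for $j\notin H$, and
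\[(c_j)_{j\in H}=x^{(b)}_H+o+Y^H+\zeta_H \pmod M\]
for a fixed vector $o$. Let $F$ be the function from Definition \ref{flatdef}. The joint mass function of $(Y^H+\zeta_H)\bmod M$ and $\sum_{j\in H}\zeta_j$ equals $W$ from Lemma \ref{shift}, plus a non-negative remainder of total mass at most $\delta$.

For Construction \ref{basic}, Lemma \ref{shift} shows that $\sum_zW(y,z)$ changes by a factor of at most $e^{a+\rho}$ when $y$ is shifted by $\pm e_i$. The two tuples differ by at most $S$ such shifts. Hence the probability of any event for $b=0$ is at most $e^{S(a+\rho)}$ times its probability for $b=1$, plus $\delta$.

For Construction \ref{corrected}, we also reveal $w=\eta-\sum_{j\in H}\zeta_j$, which determines $g(t)$. Apart from a remainder of mass at most $\delta$, the joint mass function of $(Y^H+\zeta_H)\bmod M$ and $w$ is $W'(y,w)=\sum_zW(y,z)\Pr[\eta=w+z]$. We have
\[W'(y\pm e_i,w)=\sum_zW(y\pm e_i,z\pm1)\Pr[\eta=w+z\pm1]\ge e^{-a-\rho-a'}\,W'(y,w),\]
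and we conclude in the same way.
\hfill$\qed$\end{proof}

\subsection{The wrap-around error}

The masks cancel, so Construction \ref{basic} outputs
\begin{equation}\label{output}
\sum_ix_i+\sum_i\zeta_i+\Delta,\qquad\text{where }\Delta=\sum_i\big([v_i]_M-v_i\big).
\end{equation}
The following tail estimate is proved in Appendix \ref{wrapapp}.

\begin{Lem}[Wrap-around error]\label{wrap}
Suppose that all noise is sampled exactly and independently. Let $a\le1/S$ and $0<s\le a/2$. If $\E e^{sY_i}\le e^{sM/8}$ for all $i$, then
\[\|\Delta\|_2\le\frac{11n}{s}\,e^{-sM/16}.\]
\end{Lem}

\section{Flat Masks based on the Skellam Distribution}\label{skellamsec}

We need masks that are flat modulo $M$ and yet rarely come near $M/2$.

\subsection{From smoothness to flatness}

\begin{Def}[Smoothness]
A non-negative summable function $P$ on a countable abelian group is \emph{$(u,c)$-smooth} if for all $y$,
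\[P(y+u)\,P(y-u)\ge e^{-c}P(y)^2.\]
\end{Def}

\begin{Lem}[Closure properties]\label{closure}
Let $P$ be $(u,c)$-smooth. Its convolution with a non-negative summable function is $(u,c)$-smooth. Its image $z\mapsto\sum_{\phi(y)=z}P(y)$ under a group homomorphism $\phi$ is $(\phi(u),c)$-smooth.
\end{Lem}
\begin{proof}
For weights $w_y\ge0$, the Cauchy--Schwarz inequality gives
\[\Big(\sum_yw_yP(y+u)\Big)\Big(\sum_yw_yP(y-u)\Big)\ge e^{-c}\Big(\sum_yw_yP(y)\Big)^2.\]
For the convolution with $P'$ at $z$, take $w_y=P'(z-y)$. For the image at $z$, take the indicator of $\phi(y)=z$.
\hfill$\qed$\end{proof}

A periodic function whose second differences are bounded below cannot have a large slope. We need this fact for several step sizes at once.

\begin{Lem}[Smooth and periodic implies flat]\label{periodic}
Let $1=m_0,m_1,\ldots,m_K=M$ be positive integers, each dividing the next. Suppose that $F:\Z_M^H\to[0,\infty)$ is $(m_ku,c_k)$-smooth with $c_k\ge0$ for $0\le k<K$. Then $F(y+u)\ge e^{-D}F(y)$ for all $y$, where
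\[D=\sum_{k=0}^{K-1}\frac{c_k\,m_{k+1}}{2m_k^2}.\]
\end{Lem}
\begin{proof}
We may assume $F(y)>0$. Smoothness in direction $u$ makes $F$ positive on $y+\Z u$. Thus $\varphi(t)=\ln F(y+tu)$ is an $M$-periodic real function on $\Z$. Put
\[d_k(t)=\varphi(t)-\varphi(t+m_k),\qquad D_k=\max_td_k(t).\]
Then $D_K=0$. For $k<K$, smoothness says that $d_k(t-m_k)\ge d_k(t)-c_k$. With $q=m_{k+1}/m_k$, a telescoping sum gives
\[D_{k+1}\ge d_{k+1}\big(t-(q-1)m_k\big)=\sum_{j=0}^{q-1}d_k(t-jm_k)\ge q\,d_k(t)-\frac{c_kq^2}{2}.\]
Maximising over $t$ and dividing by $m_{k+1}$ yields
\[\frac{D_k}{m_k}\le\frac{D_{k+1}}{m_{k+1}}+\frac{c_k\,m_{k+1}}{2m_k^2}.\]
Summing over $k$ shows $D_0\le D$.
\hfill$\qed$\end{proof}

\subsection{Smoothness of Skellam noise on a complete graph}

We use one inequality for Bessel functions, proved in Appendix \ref{besselapp}.

\begin{Lem}[Reverse Tur\'an inequality]\label{bessel}
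For all $k\in\Z$ and $r>0$,
\[\sqrt{I_{k-1}(r)\,I_{k+1}(r)}\ge\frac{r}{r+2}\,I_k(r).\]
\end{Lem}

In the next theorem, a single mask is non-zero with probability at most $\mu/h$. Nevertheless, the smoothness constants do not depend on $h$. The auxiliary variable in the proof is a form of the Hubbard--Stratonovich transformation known from mean-field spin systems.

\begin{Thm}[Smoothness of Skellam masks]\label{smooth}
Let $P$ be the mass function on $\Z^H$ of $Y^H$ for $\chi=\Sk(\mu/h)$. The following statements hold simultaneously for all $u=e_i-e_j$ with distinct $i,j\in H$.
\begin{enumerate}
\item[(a)] If $\mu\ge4$, then $P$ is $(u,32/\mu)$-smooth.
\item[(b)] For every $\mu>0$, there is a function $0\le P'\le P$ of total mass at least $1-e^{-\mu h/8}$ that is $(u,4\ln(1+4/\mu))$-smooth.
\end{enumerate}
\end{Thm}
\begin{proof}
\textit{A mixture representation.} Let $\beta=\mu/(2h)$. Take independent Poisson variables $N_{ij}$ of mean $\beta$ for all $(i,j)\in H^2$, including the diagonal, and set $Z_{ij}=N_{ij}-N_{ji}$. Then $Y^H$ is the vector of row sums of $N$ minus the vector of column sums.

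The total $T=\sum_{i,j}N_{ij}$ is Poisson with mean $\beta h^2$. Given $T$, the matrix $N$ counts $T$ independent uniform points of $H^2$. Its row sums and its column sums are therefore independent multinomial vectors. For $|\alpha|=|\alpha'|=T$, the probability of row sums $\alpha$ and column sums $\alpha'$ is
\[e^{-\beta h^2}\frac{(\beta h^2)^T}{T!}\cdot\frac{T!\,h^{-T}}{\prod_i\alpha_i!}\cdot\frac{T!\,h^{-T}}{\prod_i\alpha'_i!}
=e^{-\beta h^2}\frac{\beta^T\,T!}{\prod_i\alpha_i!\,\alpha_i'!}.\]
Given $N$, let $G$ be a Gamma variable with shape $T+1$ and scale $1$, and put $R=\sqrt{4\beta G}$. The conditional density of $R$ at $r>0$ is
\[\frac{r}{2\beta}\cdot\frac{(r^2/(4\beta))^T}{T!}\,e^{-r^2/(4\beta)}.\]
When we multiply the last two expressions, the factor $\beta^TT!$ cancels. Fix $y\in\Z^H$ with $\sum_iy_i=0$, and sum over all $\alpha,\alpha'$ with $\alpha-\alpha'=y$. The condition $|\alpha|=|\alpha'|$ then holds automatically. By Equation \eqref{besseldef}, the joint density of $(Y^H,R)$ is
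\begin{equation}\label{mixture}
f(y,r)=\frac{e^{-\beta h^2}}{2\beta}\;r\,\psi_y(r),\qquad\psi_y(r)=e^{-hr^2/(2\mu)}\prod_{i\in H}I_{y_i}(r).
\end{equation}
If $\sum_iy_i\neq0$, then $f(y,r)=0$ and there is nothing to prove at $y$. Otherwise, the shifts by $\pm u$ affect two factors of the product. Lemma \ref{bessel} and the Cauchy--Schwarz inequality give, for every $r_0\ge0$,
\begin{equation}\label{cs}
\left(\int_{r_0}^\infty f(y+u,r)\,dr\int_{r_0}^\infty f(y-u,r)\,dr\right)^{1/2}\ge\int_{r_0}^\infty\Big(\frac{r}{r+2}\Big)^2f(y,r)\,dr.
\end{equation}

\textit{Proof of (a).} We show that $R$ is unlikely to be small, whatever the value of $Y^H$. From $I_k'=(I_{k-1}+I_{k+1})/2\ge\sqrt{I_{k-1}I_{k+1}}$ and Lemma \ref{bessel},
\[(\ln\psi_y)'(r)\ge-\frac{hr}{\mu}+\frac{hr}{r+2}.\]
Hence $\psi_y$ is non-decreasing on $(0,\mu-2]$. The mean of $r$ under the weight $\psi_y$ on this interval is thus at least $(\mu-2)/2$. The same bound holds trivially on $(\mu-2,\infty)$. By Equation \eqref{mixture},
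\[\E[1/R\mid Y^H=y]=\frac{\int_0^\infty\psi_y(r)\,dr}{\int_0^\infty r\,\psi_y(r)\,dr}\le\frac{2}{\mu-2}\le\frac4\mu.\]
Now take $r_0=0$ in Inequality \eqref{cs}. Since $(r/(r+2))^2\ge e^{-4/r}$, Jensen's inequality gives
\[\sqrt{P(y+u)P(y-u)}\ge P(y)\,\E[e^{-4/R}\mid Y^H=y]\ge e^{-16/\mu}P(y).\]

\textit{Proof of (b).} Let $P'(y)=\int_{\mu/2}^\infty f(y,r)\,dr$. For $r\ge\mu/2$ we have $r/(r+2)\ge(1+4/\mu)^{-1}$, so Inequality \eqref{cs} gives the claimed smoothness. The missing mass is
\[\Pr[R<\mu/2]=\Pr[G<\mu h/8]\le e^{\mu h/8}\,\E e^{-G}.\]
Finally, $\E e^{-G}=\E\,2^{-T-1}\le e^{-\beta h^2/2}=e^{-\mu h/4}$.
\hfill$\qed$\end{proof}

\subsection{A \CDP-preserving scheme with short messages}

From now on, let
\[\rho=\frac{\xi}{8\ell},\qquad\omega=\frac{\xi\ell}{8},\qquad\rho\le a\le\frac1\ell.\]
In Lemmas \ref{onelem} and \ref{multilem}, expectations refer to exactly and independently sampled noise.

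\subsubsection{Masks for the worst-case length.}

\begin{Ctn}[One scale]\label{one}
Let
\[s=\frac{\gamma\rho}{128},\qquad M=\Big\lceil\frac{16}{s}\ln\frac{11n}{s\omega}\Big\rceil,\qquad\mu=\frac{16M}{\rho},\qquad\chi=\Sk(\mu/h).\]
\end{Ctn}

\begin{Lem}\label{onelem}
Construction \ref{one} is $(\rho,0)$-flat. It satisfies $\|\Delta\|_2\le\omega$ and $M=O(\ell\gamma^{-1}\log n)$.
\end{Lem}
\begin{proof}
We have $\mu\ge4$. By Theorem \ref{smooth}(a) and Lemma \ref{closure}, the mass function of $Y^H\bmod M$ is $(e_i-e_j,32/\mu)$-smooth for all $i\ne j$. Lemma \ref{periodic} with $K=1$ gives flatness with constant $16M/\mu=\rho$.

Each $Y_i$ is a Skellam variable of variance $(n-1)\mu/h\le\mu/\gamma$. Since $\cosh s-1\le s^2$ for $s\le1$,
\[\ln\E e^{sY_i}\le\mu s^2/\gamma=sM/8.\]
Lemma \ref{wrap} and the choice of $M$ give $\|\Delta\|_2\le\omega$. The bound on $M$ follows from $s\omega=\gamma\xi^2/8192$ and $\gamma\ge1/n$.
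\hfill$\qed$\end{proof}

\subsubsection{Masks for the expected length.}

In Construction \ref{one}, the typical size of $Y_i$ is of order $\ell\sqrt{\log n}$. To reduce it to $O(\ell)$, we use less noise at the unit scale and add rare jumps at larger scales.

\begin{Ctn}[Several scales]\label{multi}
Let $\gamma$ be constant, and let $q\ge64/\gamma$ be a sufficiently large integer depending only on $\gamma$ and $\xi$. Let $L=\lceil13q/\rho\rceil$, and let $J\ge0$ be the largest integer with $2^J\le\frac12\ln n$. Put $M=q\,4^JL$. Let $\chi$ be the law of
\[X+\sum_{j=0}^J4^jL\,X_j\]
for independent $X\leftarrow\Sk(L^2/h)$ and $X_j\leftarrow\Sk(e^{-2^j}/h)$.
\end{Ctn}

\begin{Lem}\label{multilem}
Construction \ref{multi} is $(\rho,e^{-\gamma\sqrt n/8}\ln n)$-flat. It satisfies $\|\Delta\|_2\le\omega$, $\E|v_i|=O(\ell)$ and $M=O(\ell\log^2n)$.
\end{Lem}
\begin{proof}
The vector $Y^H$ is a sum of $J+2$ independent vectors of the kind treated in Theorem \ref{smooth}, multiplied by the scales $1,L,4L,\ldots,4^JL$. For each of them, take the function $P'$ from part (b) and form its image under multiplication by the scale and reduction modulo $M$. Let $F$ be the convolution of these images. It is pointwise at most the mass function of $Y^H\bmod M$. Every parameter $\mu$ involved is at least $e^{-2^J}\ge n^{-1/2}$, so the missing mass is at most
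\[(J+2)\,e^{-\gamma\sqrt n/8}\le e^{-\gamma\sqrt n/8}\ln n.\]

Let $u$ be a difference of two unit vectors. By Lemma \ref{closure}, $F$ is $(u,16/L^2)$-smooth. It is also $(4^jLu,11\cdot2^j)$-smooth for $0\le j\le J$, because
\[4\ln(1+4e^{2^j})\le4(\ln5+2^j)\le11\cdot2^j.\]
In the chain $L,4L,\ldots,4^JL,M$, consecutive ratios are at most $q$. Thus Lemma \ref{periodic} gives flatness with constant at most
\[\frac8L+\sum_{j\ge0}\frac{11\cdot2^j\,q}{2\cdot4^jL}=\frac{8+11q}{L}\le\rho.\]

For the wrap-around error, take $s=1/(2^{J+1}L)$, which is at most $\rho/2$. Then $s\,4^jL\le2^{j-1}$ for $j\le J$, and $sM=q\,2^{J-1}\ge(q/8)\ln n$. Using $\cosh z-1\le e^z/2$ for $z\ge0$, we obtain
\[\ln\E e^{sY_i}\le\frac1\gamma\Big(L^2s^2+\frac12\sum_{j\ge0}e^{-2^{j-1}}\Big)\le\frac1\gamma\le\frac{sM}8.\]
Since $1/s\le L\ln n$ and $L\le112\,q\ell/\xi$, Lemma \ref{wrap} gives
\[\|\Delta\|_2\le1232\,q\,n^{1-q/128}(\ln n)\,\ell/\xi.\]
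This is at most $\omega$ for all $n\ge8$ once $q$ is large enough in terms of $\xi$.

Finally,
\[\Var Y_i\le\frac{L^2}{\gamma}\Big(1+\sum_{j\ge0}16^je^{-2^j}\Big)=O(\ell^2),\qquad\Var\zeta_i\le\frac2{a^2}=O(\ell^2).\]
Both variables have mean zero and $0\le x_i\le\ell$, so $\E|v_i|=O(\ell)$. The bound on $M$ follows from $4^J\le\ln^2n$.
\hfill$\qed$\end{proof}

\subsubsection{Combining privacy, accuracy and length.}

\begin{proof}[of Theorem \ref{main}]
All parameters are polynomially bounded, so the schemes are efficient. The squared error and the message lengths are polynomially bounded and can be computed efficiently from the PRF outputs. Replacing pseudo-random noise by exact independent noise therefore changes their expectations negligibly. The same is true of ignoring a failure of $\Eval$. We compute with ideal noise, and the slack in the following bounds absorbs the difference.

(i) Use Construction \ref{basic} with the masks of Construction \ref{one} and $a=(1-\xi/8)/\ell$. Then $S(a+\rho)=\epsilon$, so Theorem \ref{cdpthm} and Lemma \ref{onelem} give $(\epsilon,0)$-\CDP. The sum $\sum_i\zeta_i$ has mean zero and variance at most $2n/(ha^2)\le2/(\gamma a^2)$. By Equation \eqref{output}, the error is at most
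\[\sqrt{2/\gamma}\,/a+\omega\le(1+\xi/2)\sqrt{2/\gamma}\;\ell.\]
A message has $\lceil\log M\rceil\le\log\ell+\log\log n+\log(1/\gamma)+O(1)$ bits.

(ii) Use the same $a$ with the masks of Construction \ref{multi}. Privacy and accuracy follow as in (i), now from Lemma \ref{multilem}. Let $k=\lceil\log\ell\rceil$. Encode $z=[v_i]_M$ by its sign, the $k$ low bits of $|z|$, and the Elias gamma code \cite{Elias} of $1+\lfloor|z|/2^k\rfloor$. This prefix-free encoding has at most
\[k+2+2\log(1+|z|/\ell)\]
bits. Since $|z|\le|v_i|$, Jensen's inequality bounds the expected length by $\log\ell+O(1)$. Since $|z|\le M/2$, the length never exceeds $\log\ell+O(\log\log n)$.

(iii) Use Construction \ref{corrected} with either choice of masks, $a=\rho$ and $a'=(1-\xi/4)/\ell$. Then $S(a+\rho+a')=\epsilon$, and Theorem \ref{cdpthm} gives privacy. Put $V=\eta-\sum_i\zeta_i$. Each of $\sum_iA_i$ and $\sum_iB_i$ is stochastically dominated by a sum of $\lceil1/\gamma\rceil$ geometric variables with parameter $a$. Hence $\|V\|_4=O(\ell/\gamma)$. The inequality $|V|-\Lambda\omega\le V^2/(4\Lambda\omega)$ gives
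\[\|\omega g(t)-V\|_2\le\frac\omega2+\frac{\|V\|_4^2}{4\Lambda\omega},\]
which is at most $\omega$ for a suitable $\Lambda=O(\gamma^{-2})$. The correction thus takes $2\log(1/\gamma)+O(1)$ bits. By Equation \eqref{output}, the estimate differs from $\sum_ix_i$ by $\eta+\Delta+(\omega g(t)-V)$. The error is therefore at most
\[\sqrt2/a'+2\omega\le(1+2\xi/3)\sqrt2\;\ell.\]
\hfill$\qed$\end{proof}

\section{From Accuracy and \CDP\ to a Lower Bound}\label{lowersec}

A coalition can run the decoder on many choices of its own data and average the results. For an accurate scheme, this sorts the messages of some other user by the values they encode. Privacy then forces the position of her message in this order to be spread over a long range.

\begin{Thm}[Trade-off between error and length]\label{tradeoff}
Let $\gamma<1$. Consider a one-message scheme with $(\epsilon,\delta)$-\CDP\ and error at most $\sigma$, and put
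\[\tau=\delta+\frac1n+\frac{16\,S\sigma^2}{(1-\gamma)n}.\]
\begin{enumerate}
\item[(a)] If all messages have at most $\lambda$ bits, then $2^{\lambda+1}\ge\ell\,(\ln(\epsilon/\tau)-1)$.
\item[(b)] If $\tau\le\epsilon/2$, then for some user and some value, the expected message length is at least $(1-\tau)(\log\ell-6)$.
\end{enumerate}
\end{Thm}
\begin{proof}
We use only the time-step $t=1$. We may assume that $\Dec$ returns a number in $[0,nS]$ on every tuple of strings: replace invalid outputs by $0$ and truncate the others. This does not increase the error.

\textit{Sorting the messages of one user.} Let $I$ be a set of $n-h+1\ge(1-\gamma)n$ users. Give the value $0$ to all other users, and let $x$ be uniform in $\mathcal D^I$. Fix, for the moment, all keys and the coins of $\Enc$ and $\Dec$. Write $c_j(v)$ for the message of user $j$ on value $v$, and $\mathcal E(x)$ for the estimate minus the true sum. For $i\in I$ and any string $c$, let $\phi_i(c)$ be the average over $x$ of the decoder's output when the message of user $i$ is replaced by $c$. Then
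\[\mathcal E_i(v):=\E_x[\mathcal E(x)\mid x_i=v]=\phi_i(c_i(v))-v-(|I|-1)S/2.\]
The functions $\mathcal E_i(x_i)-\E_x\mathcal E$ are the projections of $\mathcal E$ onto mutually orthogonal subspaces. Thus
\[\sum_{i\in I}\Var_x\mathcal E_i(x_i)\le\E_x\,\mathcal E(x)^2.\]
Now average over the keys and coins. We obtain a fixed user $i\in I$ for whom the expectation of $\Var_x\mathcal E_i(x_i)$ is at most $\sigma^2/|I|$.

Suppose that $\phi_i(c_i(v+1))-\phi_i(c_i(v))\le1/2$ for some $v<S$. Then $\mathcal E_i(v)-\mathcal E_i(v+1)\ge1/2$, and so
\[\Var_x\mathcal E_i(x_i)\ge\frac1{8(S+1)}\ge\frac1{16S}.\]
By Markov's inequality, this happens with probability at most $16S\sigma^2/|I|$.

Consider an adversary that compromises the $n-h$ users of $I\setminus\{i\}$. Its challenge gives user $i$ the value $S$ or $0$, and all other uncompromised users the value $0$. It chooses coins for $\Dec$ and for the compromised users, and draws $\kappa(nS)^2$ independent samples of their data. Averaging the decoder over these samples gives an efficiently computable approximation $\hat\phi$ of $\phi_i$. The function $\hat\phi$ does not depend on the challenge bit. By Hoeffding's inequality, it is within distance less than $1/4$ of $\phi_i$ at all of $c_i(0),\ldots,c_i(S)$, except with probability $2(S+1)e^{-\kappa/8}$. Therefore the event
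\[\mathit{Good}:\qquad\hat\phi(c_i(0))<\hat\phi(c_i(1))<\cdots<\hat\phi(c_i(S))\]
fails with probability at most $16S\sigma^2/|I|+\mathsf{neg}(\kappa)$.

For $d\ge0$, let $\mathcal A_d$ be the set of strings of length at most $d$, so that $|\mathcal A_d|<2^{d+1}$. Define the rank
\[r_d(c)=|\{c'\in\mathcal A_d:\hat\phi(c')<\hat\phi(c)\}|.\]
The adversary can compute it whenever $2^d$ is polynomially bounded. On $\mathit{Good}$, the messages $c_i(v)$ are distinct and
\begin{equation}\label{rank}
r_d(c_i(S))-r_d(c_i(0))\ge|\{v<S:c_i(v)\in\mathcal A_d\}|.
\end{equation}
Below we apply Definition \ref{cdpdef} to polynomially many tests based on the rank. A non-uniform adversary can select the worst of them for each $\kappa$, so one additive term $\delta'=\delta+\mathsf{neg}(\kappa)$ is valid for all. For large $\kappa$ we have $\delta'+\Pr[\neg\mathit{Good}]\le\tau$.

\textit{Proof of (a).} Since $\tau\ge1/n$, we may assume $2^{\lambda+1}\le\ell\ln n$, which is polynomially bounded. On $\mathit{Good}$, Inequality \eqref{rank} gives $r_\lambda(c_i(S))\ge r_\lambda(c_i(0))+S$. Put $w_k=\Pr[r_\lambda(c_i(0))\ge kS]$. Privacy, applied to a threshold test on the rank, gives
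\[w_k\le\Pr[\neg\mathit{Good}]+\Pr[r_\lambda(c_i(S))\ge(k+1)S]\le\tau+e^\epsilon w_{k+1}.\]
We have $w_0=1$, and $w_m=0$ for $m=\lceil2^{\lambda+1}/S\rceil$. Hence
\[1\le\tau\sum_{k=0}^{m-1}e^{\epsilon k}\le\frac{\tau\,e^{\epsilon m}}{\epsilon}.\]
It follows that $2^{\lambda+1}\ge S(m-1)\ge\ell\ln(\epsilon/\tau)-S$. Since $S\le\ell$, this proves (a).

\textit{Proof of (b).} We may assume $\ell\ge64$. Let $0\le d\le d^*:=\lfloor\log(\ell/12)\rfloor$. Apply privacy to the test that accepts a message $c$ with probability $r_d(c)/|\mathcal A_d|$. This gives
\[\E[r_d(c_i(S))-r_d(c_i(0))]\le|\mathcal A_d|\,(e^\epsilon-1+\delta').\]
The difference of ranks is always at least $-|\mathcal A_d|$. For $v$ uniform in $\{0,\ldots,S-1\}$, Inequality \eqref{rank} therefore yields
\[S\cdot\Pr[\mathit{Good}\text{ and }c_i(v)\in\mathcal A_d]\le|\mathcal A_d|\,(e^\epsilon-1+\tau)\le3\epsilon\cdot2^{d+1}.\]
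As $\Pr[\mathit{Good}]\ge1-\tau\ge1/2$, we get $\Pr[c_i(v)\in\mathcal A_d\mid\mathit{Good}]\le12\cdot2^d/\ell$. The expected length of $c_i(v)$ given $\mathit{Good}$ is thus at least
\[\sum_{d=0}^{d^*}\Big(1-\frac{12\cdot2^d}{\ell}\Big)\ge d^*-1\ge\log\ell-6.\]
Multiplying by $\Pr[\mathit{Good}]$ and choosing the best $v$ proves (b).
\hfill$\qed$\end{proof}

\begin{proof}[of Theorem \ref{optimal}]
With $\sigma=C\ell$ and $1/\epsilon\le\ell\le n^{1/4}$,
\[\frac\tau\epsilon\le\ell\Big(\delta+\frac1n\Big)+\frac{16\,C^2\ell^3}{(1-\gamma)n}=O(n^{-1/4}).\]
For $n$ above a constant, Theorem \ref{tradeoff}(a) gives $2^\lambda=\Omega(\ell\log n)$. Part (b) gives expected length at least $\log\ell-O(1)$, since $\tau\log\ell=O(1)$. For bounded $n$, both claims are trivial.
\hfill$\qed$\end{proof}

\begin{Rem}
For counting queries with constant $\epsilon$, randomised response achieves error $O(\sqrt n)$ with one bit. By Theorem \ref{tradeoff}(a), for constant $\gamma<1$ and $\delta\le n^{-\Omega(1)}$, even error $n^{1/2-\Omega(1)}$ needs $\log\log n-O(1)$ bits. By Theorem \ref{main}, a constant number of further bits already gives constant error.
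\end{Rem}

\section{Conclusions}

We have strengthened the one-message theorem of \cite{VA} by proving privacy directly from small Skellam masks, without requiring aggregator obliviousness. For constant $\gamma<1$ and $S/\epsilon\le n^{1/4}$, the resulting worst-case and expected message lengths are optimal up to additive constants. Under LWE, the same lengths suffice to approach the error of the Laplace mechanism. It remains open whether one scheme can attain both optimal lengths, and whether the lower bound holds without any compromised users. We also have not treated users who are compromised after messages have been sent.

\begin{thebibliography}{99}

\bibitem{AC} \'Acs, G., Castelluccia, C.: I have a DREAM! (DiffeRentially privatE smArt Metering). In: Information Hiding (2011)

\bibitem{AKL} Agarwal, N., Kairouz, P., Liu, Z.: The Skellam mechanism for differentially private federated learning. arXiv:2110.04995 (2021)

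\bibitem{BBGN} Balle, B., Bell, J., Gasc\'on, A., Nissim, K.: Private summation in the multi-message shuffle model. In: ACM CCS (2020)

\bibitem{BGZ} Becker, D., Guajardo, J., Zimmermann, K.-H.: Revisiting private stream aggregation: lattice-based PSA. In: NDSS (2018)

\bibitem{BNO} Beimel, A., Nissim, K., Omri, E.: Distributed private data analysis: simultaneously solving how and what. In: CRYPTO (2008)

\bibitem{BGI} Boyle, E., Gilboa, N., Ishai, Y.: Function secret sharing. In: EUROCRYPT (2015)

\bibitem{CSS} Chan, T.-H.H., Shi, E., Song, D.: Optimal lower bound for differentially private multi-party aggregation. In: ESA (2012)

\bibitem{COCB} Chen, W.-N., \"Ozg\"ur, A., Cormode, G., Bharadwaj, A.: The communication cost of security and privacy in federated frequency estimation. arXiv:2211.10041 (2022)

\bibitem{DHRW} Dodis, Y., Halevi, S., Rothblum, R.D., Wichs, D.: Spooky encryption and its applications. In: CRYPTO (2016)

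\bibitem{DKMMN} Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., Naor, M.: Our data, ourselves: privacy via distributed noise generation. In: EUROCRYPT (2006)

\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)

\bibitem{Elias} Elias, P.: Universal codeword sets and representations of the integers. IEEE Trans. Inf. Theory 21(2) (1975)

\bibitem{EK} Ernst, J., Koch, A.: Private stream aggregation with labels in the standard model. Proc. Priv. Enhancing Technol. 2021(4), 117--138

\bibitem{GKMPS} Ghazi, B., Kumar, R., Manurangsi, P., Pagh, R., Sinha, A.: Differentially private aggregation in the shuffle model: almost central accuracy in almost a single message. arXiv:2109.13158 (2021)

\bibitem{GGM} Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. J. ACM 33(4) (1986)

\bibitem{GX} Goryczka, S., Xiong, L.: A comprehensive comparison of multiparty secure additions with differential privacy. IEEE Trans. Dependable Secur. Comput. 14(5) (2017)

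\bibitem{HM} Harrison, C., Manurangsi, P.: Infinitely divisible noise for differential privacy: nearly optimal error in the high $\varepsilon$ regime. arXiv:2504.05202 (2025)

\bibitem{HILL} H\aa stad, J., Impagliazzo, R., Levin, L.A., Luby, M.: A pseudorandom generator from any one-way function. SIAM J. Comput. 28(4) (1999)

\bibitem{MPRV} Mironov, I., Pandey, O., Reingold, O., Vadhan, S.: Computational differential privacy. In: CRYPTO (2009)

\bibitem{PACZ} Pathegama, M., Avasarala, S., Cadambe, V.R., Ziani, J.: Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476 (2026)

\bibitem{SBR} Sabater, C., Bellet, A., Ramon, J.: An accurate, scalable and verifiable protocol for federated differentially private averaging. arXiv:2006.07218 (2020)

\bibitem{Shi} Shi, E., Chan, T.-H.H., Rieffel, E., Chow, R., Song, D.: Privacy-preserving aggregation of time-series data. In: NDSS (2011)

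\bibitem{TN} Thiruvenkatachar, V.R., Nanjundiah, T.S.: Inequalities concerning Bessel functions and orthogonal polynomials. Proc. Indian Acad. Sci. A 33 (1951)

\bibitem{VA} Valovich, F., Ald\`a, F.: Computational differential privacy from lattice-based cryptography. arXiv:1710.02036 (2017)

\bibitem{VCCJ} Vithana, S., Cadambe, V.R., Calmon, F.P., Jeong, H.: Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289 (2024)

\bibitem{WMSA} Waldner, H., Marc, T., Stopar, M., Abdalla, M.: Private stream aggregation from labeled secret sharing schemes. Cryptology ePrint Archive 2021/081

\end{thebibliography}

\appendix

\section{Proofs of the supporting lemmas}

\subsection{The Bessel inequality}\label{besselapp}

Bounds of this type are classical. We derive ours from the recurrence $I_{k-1}(r)-I_{k+1}(r)=(2k/r)I_k(r)$ and the Tur\'an inequality $I_k(r)^2\ge I_{k-1}(r)I_{k+1}(r)$, which holds for $k\ge0$ and $r>0$ \cite{TN}.

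\begin{proof}[of Lemma \ref{bessel}]
Since $I_{-k}=I_k$, we may assume $k\ge0$. Put $q_k=I_{k+1}(r)/I_k(r)$. The Tur\'an inequality gives $1\ge q_0\ge q_1\ge\cdots$, and the recurrence gives $1/q_{k-1}=2k/r+q_k$ for $k\ge1$.

For $k=0$, the claim is $q_0\ge r/(r+2)$. It follows from $1/q_0=2/r+q_1\le2/r+1$. For $k\ge1$,
\[\frac1{q_k}=\frac{2(k+1)}r+q_{k+1}\le\frac2r+\frac1{q_{k-1}}\le\Big(1+\frac2r\Big)\frac1{q_{k-1}}.\]
Thus $I_{k-1}(r)I_{k+1}(r)/I_k(r)^2=q_k/q_{k-1}\ge r/(r+2)\ge(r/(r+2))^2$.
\hfill$\qed$\end{proof}

\subsection{The wrap-around error}\label{wrapapp}

\begin{proof}[of Lemma \ref{wrap}]
Let $p=e^{-a}$. Since $s\le a/2$, we have
\[\E e^{sA_i}=\E e^{sB_i}\le\frac{1-p}{1-\sqrt p}\le2\]
and $e^{sx_i}\le e^{1/2}$. By symmetry, $\E e^{s|Y_i|}\le2e^{sM/8}$. Independence gives
\[\E e^{s|v_i|}\le8e^{1/2}e^{sM/8}.\]
The difference $[v_i]_M-v_i$ vanishes if $|v_i|<M/2$, and its absolute value is always at most $2|v_i|$. For $z\ge M/2$,
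\[z^2=\big(z^2e^{-sz/2}\big)\,e^{-sz/2}\,e^{sz}\le\frac{16}{e^2s^2}\,e^{-sM/4}\,e^{sz}.\]
Therefore
\[\E\big([v_i]_M-v_i\big)^2\le\frac{512\,e^{-3/2}}{s^2}\,e^{-sM/8}\le\frac{121}{s^2}\,e^{-sM/8}.\]
The triangle inequality over the $n$ users completes the proof.
\hfill$\qed$\end{proof}

\section{The cost of aggregator obliviousness}

The following computational counterpart of \cite[Lemma 3.1]{COCB} shows that the lengths in Theorem \ref{main} cannot be reached by adding noise inside an exact PSA scheme. It is not used in our other proofs.

\begin{Lem}\label{oblivious}
Suppose that a one-message scheme always decodes the exact sum of a database in $\{0,1\}^n$. Suppose also that the aggregator's views on any two databases with the same sum are computationally indistinguishable. If the messages of user $1$ have at most $\lambda$ bits, then $\lambda>\log n-1$.
\end{Lem}
\begin{proof}
Assume $2^{\lambda+1}\le n$. Given the messages of users $2,\ldots,n$, the aggregator can run the decoder with every string of length at most $\lambda$ as the first message. Let $\mathcal V$ be the set of outputs, so that $|\mathcal V|\le n$.

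Fix $z\in\{0,\ldots,n\}$. The probability of $z\in\mathcal V$ does not depend on $x_1$, and it changes negligibly when the database is replaced by one with the same sum. Any two databases are connected by $O(n)$ changes of these two kinds. For a database with sum $z$, the probability is $1$. Hence, on the zero database, $\mathcal V$ contains all $n+1$ values $z$ with overwhelming probability. This contradicts $|\mathcal V|\le n$.
\hfill$\qed$\end{proof}

\end{document}
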